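# A SHORT PROOF OF CONSISTENCY IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Stark gave sufficient conditions for the unknown in a linear inverse problem to be consistently estimable when the errors are independent with a common, known distribution. The conditions concern sums of squared Hellinger distances, normalized by constants that tend to infinity. This article proves their theorem from one elementary inequality and a union bound, without invoking an existence theorem for robust tests or a diagonal argument. The proof needs less than they assume: it suffices that the normalized distances converge pointwise to a metric in which the set of models is separable.

## 1. INTRODUCTION

This paper gives a short, self-contained proof of the consistency theorem of Evans and Stark [7, Theorem 2.12]. The theorem concerns an unknown model observed through a sequence of linear functionals, with independent and identically distributed errors. The error distribution is known, but it need not have a density or any moments. Models are compared by summing the squared Hellinger distances between the distributions they assign to the first $n$ data and dividing by a constant $C_n$, which may tend to infinity arbitrarily slowly.

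A natural strategy, going back to Le Cam [8], is to test finitely many candidate models against one another. The true model generally is not a candidate, so the tests must be robust: a candidate that is merely near the truth should defeat one that is far away. Evans and Stark quote a theorem of Birgé to obtain such tests (see [9, §16.4]). They apply the tests on nets of every mesh, and then diagonalize twice, first over the mesh and then over an increasing sequence of sets of models.

There are several known ways to obtain robust tests. One applies a minimax theorem to convex sets of measures [3]. Another uses likelihood ratios between points on the spherical arc joining two square-root densities; see [5] and [6, Equation (9)]. A third adds up bounded scores [1, 2, 12]. This requires a bound on the mean, a separate bound on the variance, and a concentration inequality. For identically distributed data and a fixed pair of hypotheses, Hoeffding's inequality makes the variance bound unnecessary [11]. In the present problem, that shortcut gives an exponent of order $C_n^2/n$, which need not diverge.

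We instead compare densities $p$ and $q$ by multiplying, over the data, the ratios

$$\frac{2\sqrt p+\sqrt q}{\sqrt p+2\sqrt q}.\tag{1.1}$$

Completing one square bounds the expectation of this ratio under every probability distribution. Markov's inequality then gives an exponential error bound at once, even for data that are not identically distributed. We also replace the nets and both diagonal arguments by a single growing initial segment of a dense sequence.

The closest earlier work is Birgé's. The ratio (1.1) is a small-angle limit of his, in which the trigonometric weights become the constants $2$ and $1$. The rule for choosing a candidate from the outcomes of the tests is his T-estimator [4]; see also [6, Equations (3)–(4)]. Completing squares and using convexity are familiar steps in the analysis of related tests; see, *e.g.*, [11] and [10, Lemma 64]. A growing set of candidates is an instance of the method of sieves. The contributions here are the direct inequality for fixed weights, Lemma 2.3, and a choice of candidates that makes uniform convergence unnecessary.

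Section 2.1 fixes notation, Section 2.2 proves the inequality, and Section 2.3 proves the theorem. Section 2.4 shows by example that the new hypotheses are strictly weaker than the original ones. Appendix A records the standard facts used along the way.

## 2. CONSISTENCY IN LINEAR INVERSE PROBLEMS

**2.1. The forward problem.** Let $\Theta$ be a non-empty subset of a separable Banach space $\mathcal T$, and let $\kappa_1,\kappa_2,\ldots\in\mathcal T^*$. When the model is $\theta\in\Theta$, the data are

$$X_i=\langle\kappa_i,\theta\rangle+\epsilon_i,\qquad i=1,2,\ldots,\tag{2.1}$$

where the $\epsilon_i$ are independent with a common, known distribution $\mu$ on $\mathbb R$. Write $P_{\theta,i}$ for the distribution of $X_i$, and $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\theta$.

**Notation 2.1.** The Hellinger distance $H$ between probability measures $P$ and $Q$ is given by

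$$H^2(P,Q)=\frac12\int\left(\sqrt{dP}-\sqrt{dQ}\right)^2=1-\int\sqrt{dP\,dQ}.\tag{2.2}$$

For constants $C_n>0$ and models $s,t\in\Theta$, put

$$d_n(s,t)=\left\{\frac1{C_n}\sum_{i=1}^nH^2(P_{s,i},P_{t,i})\right\}^{1/2}.\tag{2.3}$$

These are the pseudo-metrics of [7, Notation 2.11].

**Definition 2.2.** Let $d$ be a metric on $\Theta$. The model is *consistently estimable in the $d$-topology* if there are measurable $\Theta$-valued functions $\hat\theta_n$ of $(X_1,\ldots,X_n)$ such that $\mathbb P_\theta\{d(\hat\theta_n,\theta)>\eta\}\to0$ for all $\theta\in\Theta$ and $\eta>0$.

**2.2. An inequality.** Throughout, $0/0=1$.

**Lemma 2.3.** *Let $P$ and $Q$ be probability measures with densities $a^2$ and $b^2$ with respect to a probability measure $\lambda$, where $a$ and $b$ take values in $[0,\infty)$. Put $g=(2a+b)/(a+2b)$. Then, for every probability measure $R$ on the same space,*

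$$\int g\,dR\le 1+2H^2(R,Q)-\tfrac13H^2(P,Q).\tag{2.4}$$

*Proof.* Let $r^2$, with $r\ge0$, be the density of the part of $R$ that is absolutely continuous with respect to $\lambda$. Let $m=(a+2b)/3$. Where $m>0$ we have $2-g=b/m$, so expanding $(b/m)(r-m)^2\ge0$ gives

$$(2-g)\,r^2\ge 2br-bm.$$

This also holds where $m=0$, because there $b=0$ and $g=1$. Since $2-g\ge0$, we may discard the singular part of $R$ to get

$$2-\int g\,dR\;\ge\;2\int br\,d\lambda-\int bm\,d\lambda\;=\;2\left(1-H^2(R,Q)\right)-\left(1-\tfrac13H^2(P,Q)\right).$$

The equality is the definition (2.2); see Lemma A.1. Rearranging gives (2.4). $\square$

**2.3. The consistency theorem.**

**Theorem 2.4.** *Suppose that $C_n\to\infty$, that $d_n$ converges pointwise on $\Theta\times\Theta$ to a metric $d$, and that $(\Theta,d)$ is separable. Then the model is consistently estimable in the $d$-topology.*

*Proof.* Let $D=\{t_1,t_2,\ldots\}$ be dense in $\Theta$, with repetitions allowed. For each $t\in D$ and each $i$, fix a Borel function $u_{t,i}:\mathbb R\to[0,\infty)$ whose square is a density of $P_{t,i}$ with respect to $\sum_j2^{-j}P_{t_j,i}$. Given $n$ data and $s,t\in D$, say that $s$ *beats* $t$ if

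$$L_n(s,t)=\prod_{i=1}^n\frac{2u_{s,i}(X_i)+u_{t,i}(X_i)}{u_{s,i}(X_i)+2u_{t,i}(X_i)}\ge1.$$

Because $L_n(s,t)L_n(t,s)=1$, every point beats itself, and of any two points at least one beats the other. Markov's inequality, independence, Lemma 2.3 and $1+x\le e^x$ give, for every $\theta\in\Theta$,

$$\mathbb P_\theta\{s\text{ beats }t\}\le\mathbb E_\theta L_n(s,t)\le\exp\left\{C_n\left(2d_n^2(\theta,t)-\tfrac13d_n^2(s,t)\right)\right\}.\tag{2.5}$$

Let $F_n$ be the longest initial segment $\{t_1,\ldots,t_k\}$, with $k\le1+C_n$, on which $d_n\ge d/2$. The value $k=1$ always qualifies, and any fixed $k$ qualifies for all large $n$. Thus each point of $D$ belongs to $F_n$ for all large $n$. For $t\in F_n$, put

$$\rho_n(t)=\max\{d(s,t):s\in F_n,\ s\text{ beats }t\},$$

and let $\hat\theta_n$ be the first point of $F_n$ that minimizes $\rho_n$. It is measurable, being determined by finitely many Borel comparisons. For any $t\in F_n$, one of $\hat\theta_n$ and $t$ beats the other, so

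$$d(\hat\theta_n,t)\le\max\{\rho_n(\hat\theta_n),\rho_n(t)\}=\rho_n(t).\tag{2.6}$$

Fix $\theta\in\Theta$ and $\eta>0$, and choose $t\in D$ with $d(\theta,t)<\eta$. For all large $n$ we have $t\in F_n$ and $d_n(\theta,t)<\eta$. For such $n$, if $d(\hat\theta_n,\theta)>7\eta$, then $\rho_n(t)>6\eta$ by (2.6). Hence $t$ is beaten by some $s\in F_n$ with $d_n(s,t)\ge d(s,t)/2>3\eta$. Summing (2.5) over these $s$ yields

$$\mathbb P_\theta\{d(\hat\theta_n,\theta)>7\eta\}\le(1+C_n)\,e^{-C_n\eta^2},\tag{2.7}$$

which tends to zero. $\square$

**Corollary 2.5** (Evans and Stark [7, Theorem 2.12]). *Let $C_n\to\infty$, let $d$ be a metric on $\Theta$, and let $\Theta_1\subseteq\Theta_2\subseteq\cdots$ have union $\Theta$. Assume for each $h$ that $d_n\to d$ uniformly on $\Theta_h\times\Theta_h$ and that $(\Theta_h,d)$ is totally bounded. Then the model is consistently estimable in the $d$-topology.*

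*Proof.* Any two models lie in a common $\Theta_h$, so $d_n\to d$ pointwise. Choose a finite $1/k$-net in $\Theta_h$ for each $h$ and $k$. The union of these nets is countable and dense, so Theorem 2.4 applies. $\square$

*Remark* 2.6. The argument in [7] also yields consistency uniformly on each $\Theta_h$, and so does this one. Take $D$ to be the union of nets just described. Given $h$ and $\eta$, choose a finite $\eta/2$-net $N\subseteq D\cap\Theta_h$ for $\Theta_h$. Once $N\subseteq F_n$ and $|d_n-d|\le\eta/2$ on $\Theta_h\times\Theta_h$, the bound (2.7) holds for every $\theta\in\Theta_h$.

*Remark* 2.7. The proof does not use the linear form (2.1). Theorem 2.4 therefore holds for any independent observations whose distributions $P_{\theta,i}$ are known functions of $\theta$.

*Remark* 2.8. Fixing the weights costs a little robustness. The exponent in (2.5) is negative when $d_n(\theta,t)<d_n(s,t)/\sqrt6$, whereas Birgé's tests separate Hellinger balls whose radii are any fixed fraction less than $1/2$ of the distance between their centers [6, §2.1]. This constant does not matter for consistency.

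**2.4. An example.** Evans and Stark apply their theorem to nonparametric regression with a Hölder continuous regression function [7, Example 2.18]. The variant below drops the Hölder condition. Its purpose is to separate the hypotheses of Theorem 2.4 from those of Corollary 2.5.

**Example 2.9.** Let $\Theta=\mathcal T=C([0,1])$ with the supremum norm, let $\mu$ be standard normal, and let $C_n=n$. Fix an irrational $\zeta$, and let $\kappa_i$ be evaluation at the fractional part $z_i$ of $i\zeta$. The squared Hellinger distance between $N(x,1)$ and $N(y,1)$ is $\phi(x-y)$, where $\phi(v)=1-e^{-v^2/8}$. By Theorem A.2, $d_n$ converges pointwise to the metric

$$d(s,t)=\left\{\int_0^1\phi\big(s(z)-t(z)\big)\,dz\right\}^{1/2}.$$

Since $d(s,t)\le\|s-t\|$, the space $(\Theta,d)$ is separable, and Theorem 2.4 applies.

Suppose there were sets $\Theta_h$ as in Corollary 2.5. By Theorem A.3, the norm closure of some $\Theta_h$ contains a closed ball, with center $x$ and radius $c>0$, say. Both $d_n$ and $d$ are norm-continuous, so $d_n\to d$ uniformly on pairs of points of that ball. However, for each $n$ there is a continuous $y_n:[0,1]\to[0,c]$ that vanishes at $z_1,\ldots,z_n$ and equals $c$ on a set of measure at least $1/2$. Then $d_n(x,x+y_n)=0$ while $d^2(x,x+y_n)\ge\phi(c)/2$, a contradiction.

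## 3. CONCLUSIONS

The robust testing needed for the Evans–Stark theorem reduces to the inequality $(r-m)^2\ge0$. With that in hand, one round of pairwise comparisons at each sample size gives a consistent estimator, provided $C_n\to\infty$ and the pseudo-metrics $d_n$ converge pointwise to a separable metric.

## APPENDIX A. SOME STANDARD FACTS

**Lemma A.1** (Hellinger affinity). *Let $Q$, $R$ and $\lambda$ be probability measures with $dQ=b^2\,d\lambda$ and $dR=r^2\,d\lambda+dR_\perp$, where $b,r\ge0$ and $R_\perp$ is singular with respect to $\lambda$. Then $\int br\,d\lambda=1-H^2(R,Q)$.*

*Proof.* Let $S$ be a $\lambda$-null set that carries $R_\perp$. With respect to $\lambda+R_\perp$, the densities of $Q$ and $R$ are $b^21_{S^c}$ and $r^21_{S^c}+1_S$. Substitute these in (2.2). $\square$

The next two results are used only in Example 2.9.

**Theorem A.2** (Weyl). *If $\zeta$ is irrational, $z_i$ is the fractional part of $i\zeta$, and $f\in C([0,1])$, then $n^{-1}\sum_{i=1}^nf(z_i)\to\int_0^1f(z)\,dz$.*

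**Theorem A.3** (Baire). *If a non-empty complete metric space is a countable union of sets, the closure of one of those sets contains a ball.*
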